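# Expected Hypervolume Improvement under Unknown Dependence: A Sharp Covariance Inflation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective Bayesian optimization usually models each objective with its own Gaussian process and treats these processes as independent. We ask how much $q$-Expected Hypervolume Improvement ($q$EHVI) this assumption can hide, and whether wider posteriors can make up for it. Multiply the posterior covariance of objective $m$ by $\kappa_m>1$, keeping the $M\ge2$ objectives independent. We prove that the resulting $q$EHVI bounds $q$EHVI under every joint law with the original per-objective posteriors, up to a constant, if and only if $\sum_m1/\kappa_m<1$. The constant does not depend on the batch size, the posteriors or the Pareto front, and $e^M$ suffices when $\kappa_m=2M$. If every $k<M$ objectives are known to be independent, the exact condition becomes $\sum_m1/\kappa_m<k$. The proof rests on a sharp convex-order inequality for arbitrarily coupled Gaussian vectors. As consequences, we obtain two-sided bounds that relate $q$EHVI to single-objective quantities, and a majorizing measure theorem for the minimum of independent Gaussian processes.

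## 1 Introduction

The objectives in a design problem often share causes. The capacity and the lifetime of a battery depend on the same chemistry. The potency and the toxicity of a molecule may depend on the same binding mechanism. A few dozen experiments may be enough to fit a useful model of each objective, but they say little about whether favorable surprises in different objectives occur at the same design. Such coincidences are what move a Pareto front. An experimenter who stops because the model predicts little improvement would like that conclusion to survive any dependence the model left out.

### 1.1 Background

**Multi-Objective Optimization:** We maximize $\mathbf f=(f^{(1)},\dots,f^{(M)})$ with $M\ge2$. Inequalities between vectors are componentwise. Given a finite front $\mathcal P\subset\mathbb R^M$ and a reference point $\mathbf r$, the non-dominated region is
$$\mathcal U=\{\mathbf z\ge\mathbf r:\ \text{no }\mathbf y\in\mathcal P\text{ satisfies }\mathbf y\ge\mathbf z\}.$$
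The hypervolume improvement (HVI) of a batch $x_1,\dots,x_q$ is the volume of the set of $\mathbf z\in\mathcal U$ such that $\mathbf f(x_i)\ge\mathbf z$ for some $i$.

**Bayesian Optimization:** Under a Gaussian process (GP) posterior, the values of objective $m$ on the batch form a vector $f^{(m)}\sim\mathcal N(\mu_m,\Sigma_m)$ in $\mathbb R^q$. The acquisition function $q$EHVI is the posterior expectation of HVI. Daulton, Balandat and Bakshy [1] made it practical with a differentiable Monte Carlo formulation. Their formulation allows correlated objectives, while their experiments use independent GPs.

### 1.2 Limitations of current approaches

The $M$ per-objective posteriors do not determine $q$EHVI, and the usual ways of dealing with this fall short:

1. A multi-output GP commits to a jointly Gaussian dependence, which must be estimated.
2. Hölder's inequality handles arbitrary dependence for one candidate, but summing over candidates loses a factor of $q$.
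3. The inclusion-exclusion formula of [1] has alternating signs, so upper bounds on its terms cannot be added.

The difficulty in a batch is that the dependence can arrange for the lucky candidates of the different objectives to coincide.

### 1.3 Contributions

We determine exactly which covariance inflations let independent GPs account for unknown dependence, uniformly in $q$ (Theorem 1). With a common factor $\kappa$, the condition is $\kappa>M$. We also find the optimal order of the constant as $\kappa\downarrow M$. Knowing that $M\ge3$ objectives are pairwise independent only lowers the threshold to $M/2$.

The upper bound follows from a coupling that covers all monotone utilities at once (Theorem 2). The coupling in turn follows from a sharp convex-order inequality (Theorem 3). Finally, we show that when a target is unlikely under the inflated model, the batch splits into $M$ groups such that group $m$ is unlikely to reach the target in objective $m$ alone (Theorem 4).

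## 2 Related Work

Shah and Ghahramani [2] approximate EHVI for correlated objectives under a specified multi-output GP. We instead fix the per-objective posteriors and range over all joint laws. This is the viewpoint of the price of correlations of Agrawal et al. [3], whose constant-factor bound applies to submodular functions. It does not apply across objectives, where HVI behaves like a product. The Hölder inequalities of Chen, Dafnis and Paouris [4] and the sprinkled decoupling inequality of Muirhead [5] assume joint Gaussianity. They concern a product of functions or events, whereas we need a union of arbitrarily many product events.

Van Handel [6], building on Liu [7], proved that every 1-subgaussian vector is dominated in convex order by a universal multiple of a standard Gaussian. This gives Theorem 3 up to a constant factor. That factor necessarily exceeds one for general subgaussian vectors, so it does not locate the threshold. Hua, Song and Tudose [8], in their solution of Talagrand's convexity problem, turn convex domination into a martingale coupling with log-concave conditional laws. We use their result as a tool.

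The other main ingredient is concavity of Fernique's functional in the covariance (Proposition 1). Auffinger and Chen [9] proved a concavity property of this kind for the Parisi formula. Chen, Ho and Issa [10, Proposition 5.5 and Remark 5.6] recently proved finite-volume concavity for Gaussian free energies with a transitive symmetry. Liu's tensorization [7] expresses Fernique's functional through maxima with such a symmetry. Proposition 1 should therefore be regarded as a variant of their result, and we claim no novelty for its statement. We prove the form we need from the Hodge–Riemann relations for simple polytopes [11, 12].

Averaging over independent subfamilies follows Janson [13]. Our $k$-wise independent examples use Joffe's construction [14]. The rounding in Theorem 4 is Lovász's argument for covers of multipartite hypergraphs; see [15]. To our knowledge, no comparison of $q$EHVI under arbitrary dependence that is uniform in $q$ was previously known.

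## 3 $q$-Expected Hypervolume Improvement under Unknown Dependence

We first define the models to be compared, and then state the comparison and the two results behind it.

**Definition 1.** Given $(\mu_m,\Sigma_m)_{m=1}^M$, let $\Pi_k$ be the set of joint laws of $(f^{(1)},\dots,f^{(M)})$ under which $f^{(m)}\sim\mathcal N(\mu_m,\Sigma_m)$ and any $k$ of these vectors are mutually independent. For $\pi\in\Pi_k$, let $\alpha_\pi=\mathbb E_\pi[\mathrm{HVI}]$.

Thus $\Pi_1$ consists of all couplings of the posteriors, jointly Gaussian or not.

**Definition 2.** For $\kappa=(\kappa_1,\dots,\kappa_M)$, the *inflated model* $\tilde{\mathbf f}$ has independent objectives $\tilde f^{(m)}\sim\mathcal N(\mu_m,\kappa_m\Sigma_m)$. Its $q$EHVI is $\alpha_\kappa$. We write $\alpha_{\rm ind}$ when every $\kappa_m=1$.

The estimator of [1] computes $\alpha_\kappa$ at no extra cost: multiply the base samples of objective $m$ by $\sqrt{\kappa_m}$.

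**Definition 3.** Let $C_k(\kappa)\in[0,\infty]$ be the least $C$ such that $\alpha_\pi\le C\alpha_\kappa$ for all $q$, all $(\mu_m,\Sigma_m)_m$, all $\mathcal P$ and $\mathbf r$, and all $\pi\in\Pi_k$.

### 3.1 A review of attainment probabilities

The attainment function [16] of the batch is
$$p_\pi(\mathbf z)=\mathbb P_\pi\big(\mathbf f(x_i)\ge\mathbf z\text{ for some }i\big).$$
Define $p_\kappa$ and $p_{\rm ind}$ in the same way. By Tonelli's theorem,
$$\alpha_\pi=\int_{\mathcal U}p_\pi(\mathbf z)\,d\mathbf z. \tag{1}$$
A pointwise comparison of attainment functions therefore compares $q$EHVI for every front.

### 3.2 The Inflation Threshold

Write
$$\rho=\max\Big\{\max_m\frac1{\kappa_m},\ \frac1k\sum_{m=1}^M\frac1{\kappa_m}\Big\}.$$
Throughout, $A_M$ denotes a finite positive constant that depends only on $M$.

**Theorem 1.** *Let $1\le k<M$ and $\kappa_m>1$ for all $m$.*

1. *$C_k(\kappa)<\infty$ if and only if $\sum_m1/\kappa_m<k$.*
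2. *If $\rho\le1-\delta$ with $\delta\in(0,\frac12]$, then $C_k(\kappa)\le A_M\delta^{-(M-1)/2}$. If $\rho\le\frac12$, then $C_k(\kappa)\le e^M$.*
3. *If $\kappa_m=M/(1-\delta)$ for all $m$, with $\delta\in(0,\frac12]$, then $C_1(\kappa)\ge A_M^{-1}\delta^{-(M-1)/2}$.*

The lower bounds are proved in Section 5. The upper bounds follow from a stronger statement about samples.

**Theorem 2.** *Let $\pi\in\Pi_k$ and $\rho\le1-\delta$ with $\delta\in(0,\frac12]$. Then $\mathbf f\sim\pi$ and the inflated model $\tilde{\mathbf f}$ can be constructed on one probability space so that, for every $i$,*
$$\mathbb P\big(\tilde{\mathbf f}(x_i)\ge\mathbf f(x_i)\ \big|\ \mathbf f\big)\ge c\quad\text{almost surely}. \tag{2}$$
*Here $c=A_M^{-1}\delta^{(M-1)/2}$. If $\delta=\frac12$, one may take $c=e^{-M}$.*

The proof is in Appendix C. The conditioning in (2) is on all $qM$ outcomes, so the candidate may be chosen after $\mathbf f$ is seen. Given a nondecreasing measurable $u:\mathbb R^M\to[0,\infty)$, choose the first candidate that maximizes $u(\mathbf f(x_i))$. Then (2) gives
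$$\mathbb E\max_i u(\mathbf f(x_i))\le c^{-1}\,\mathbb E\max_iu(\tilde{\mathbf f}(x_i)). \tag{3}$$
Taking $u(\mathbf y)=\mathbf 1[\mathbf y\ge\mathbf z]$ yields $p_\pi(\mathbf z)\le c^{-1}p_\kappa(\mathbf z)$. By (1), this proves part 2 of Theorem 1. It also proves sufficiency in part 1, since $\rho<1$ there. Inequality (3) applies as well to batch expected improvement of any monotone scalarization.

### 3.3 Comparing Base Samples in Convex Order

Write $X\preceq_{\rm cx}Y$ if $\mathbb EF(X)\le\mathbb EF(Y)$ for every real-valued convex function $F$.

**Theorem 3.** *Let $\epsilon_1,\dots,\epsilon_M$ be standard Gaussian vectors in $\mathbb R^q$, any $k$ of which are mutually independent. If $a_m\in(0,1]$ and $\sum_ma_m\le k$, then*
$$\big(\sqrt{a_1}\,\epsilon_1,\dots,\sqrt{a_M}\,\epsilon_M\big)\preceq_{\rm cx}\mathcal N(0,I_{qM}).$$

In particular, every coupling of $M$ standard Gaussian vectors is dominated by $\sqrt M$ times the independent coupling. The proof is in Appendices A and B.

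The condition $\sum_ma_m\le k$ is necessary. Otherwise, the argument of Appendix C with $\kappa_m=1/((1-\delta)a_m)$ and small $\delta$ would contradict the examples in Section 5.

### 3.4 Outcome Constraints

Suppose that $V$ further outcomes $\mathbf c(x)$ have GP posteriors, and that $x$ is feasible when $\mathbf c(x)\ge\mathbf 0$. A feasible candidate attains $\mathbf z$ exactly when $(\mathbf f(x_i),\mathbf c(x_i))\ge(\mathbf z,\mathbf 0)$ for some $i$. The upper bounds therefore hold for constrained $q$EHVI, with exact feasibility indicators, when all outcomes are inflated and $M$ is replaced by $M+V$. The constraints may depend arbitrarily on the objectives.

## 4 Certifying Small Expected Hypervolume Improvement

In this section, $k=1$ and $\kappa_m=2M$ for all $m$.

### 4.1 Reduction to Single Objectives

One way to certify that a target is unlikely is to name, for each candidate, an objective in which it will fall short. The best such certificate is
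$$B(\mathbf z)=\min_{T_1\sqcup\dots\sqcup T_M=\{1,\dots,q\}}\ \sum_{m=1}^M\mathbb P\big(f^{(m)}(x_i)\ge z_m\text{ for some }i\in T_m\big),$$
where parts may be empty. Each term is a single-objective batch probability of improvement. The partition is fixed before any outcome is seen.

**Theorem 4.** *For every $\mathbf z$,*
$$\frac2MB(\mathbf z)\le\max_{\pi\in\Pi_1}p_\pi(\mathbf z)\le B(\mathbf z),\qquad\text{and}\qquad p_{\rm ind}(\mathbf z)\le B(\mathbf z)\le\frac M2e^M\,p_\kappa(\mathbf z).$$
*Consequently,*
$$\alpha_{\rm ind}\le\sup_{\pi\in\Pi_1}\alpha_\pi\le\int_{\mathcal U}B(\mathbf z)\,d\mathbf z\le\frac M2e^M\alpha_\kappa .$$

The first pair of inequalities is classical duality and rounding. The new part is that an independent model controls $B$. For centered processes, inflation is just rescaling, which gives the following consequence. Here $[y]_+=\max(y,0)$, and an empty maximum is zero.

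**Corollary 1.** *For independent centered Gaussian processes $f^{(1)},\dots,f^{(M)}$ on a finite set $T$,*
$$\mathbb E\max_{x\in T}\min_m\,[f^{(m)}(x)]_+\ \asymp\ \min_{T_1\sqcup\dots\sqcup T_M=T}\ \max_m\ \mathbb E\max_{x\in T_m}[f^{(m)}(x)]_+,$$
*with constants that depend only on $M$.*

By Talagrand's theorem [17], the $m$th expectation on the right is comparable to $\gamma_2(T_m\cup\{o\},d_m)$. Here $d_m$ is the canonical metric of $f^{(m)}$, and $o$ is an added point at which the process vanishes. The left side is thus determined, up to constants, by the $M$ metrics through an explicit chaining formula. Both results are proved in Appendix D.

### 4.2 Sequential Greedy Optimization

By (1), $\alpha_\kappa$ is a monotone submodular function of the batch that vanishes on the empty set. On a finite search space, exact sequential greedy selection therefore returns a batch $X_g$ within a factor $1-1/e$ of optimal [18]. Theorem 1 gives
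$$\max_{|X|=q}\ \sup_{\pi\in\Pi_1}\alpha_\pi(X)\le\frac{e^M}{1-1/e}\,\alpha_\kappa(X_g).$$
With two objectives, one doubles the posterior standard deviations and runs greedy selection once. No batch of that size, under any dependence, has $q$EHVI above 12 times the value found.

## 5 Worst-Case Benchmarks

We now prove the lower bounds in Theorem 1. Let $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ be the standard normal density, distribution function and tail.

**Construction.** Take a large prime $\ell\ge M$, and define $s\ge2$ by $\bar\Phi(s)=1/\ell$. Cut $\mathbb R$ into intervals $I_0,\dots,I_{\ell-1}$ of equal Gaussian measure, with $I_0=[s,\infty)$. Let $R$ be a uniformly random polynomial of degree less than $k$ over $\mathbb F_\ell$. Given $R$, draw $g_1,\dots,g_M$ independently, with $g_m$ standard normal conditioned on $I_{R(m)}$.

Any $k$ of the values $R(m)$ are independent and uniform. Hence the $g_m$ are standard normal and $k$-wise independent. The event $R=0$ shows that
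$$\mathbb P(g_m\ge s\text{ for all }m)\ge\bar\Phi(s)^k. \tag{4}$$
For $k=1$, the choice $g_1=\dots=g_M$ gives (4) for every $s$.

Set $q=1$, $\mathbf r=\mathbf 0$, $\mathcal P=\{\mathbf 0\}$ and $f^{(m)}(x_1)=g_m-t$, where $0<t<s$. Then $\mathrm{HVI}=\prod_m[g_m-t]_+$.

### 5.1 Results

Put $b=\sum_m1/\kappa_m<M$. We use $\bar\Phi(s)\ge\varphi(s)/(2s)$ for $s\ge1$, and $\mathbb E[g-u]_+\le\varphi(u)/u^2$ for standard normal $g$ and $u>0$. These give
$$\alpha_\pi\ge(s-t)^M\Big(\frac{\varphi(s)}{2s}\Big)^k,\qquad \alpha_\kappa\le t^{-2M}e^{-bt^2/2}\prod_m\kappa_m^{3/2}. \tag{5}$$

**One candidate.** Take $t=s-1/s$, so that $t\ge s/2$ and $t^2\ge s^2-2$. Then
$$\frac{\alpha_\pi}{\alpha_\kappa}\ge A_M^{-1}\,s^{M-k}\,e^{(b-k)s^2/2}\prod_m\kappa_m^{-3/2}.$$
If $b\ge k$, this tends to infinity with $\ell$, which proves necessity in part 1. For part 3, take $k=1$, $b=1-\delta$ and $s=2/\sqrt\delta$, and use $\kappa_m\le2M$. This completes the proof of Theorem 1. ∎

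**Large batches.** The failure is not confined to small acquisition values. Suppose $b>k$, and fix $\eta\in(0,1)$ with $b(1-\eta)^2>k$. Take $t=(1-\eta)s$, and let the batch consist of $q=\ell^k$ independent copies of the candidate above. By (4),
$$\alpha_\pi\ge(1-1/e)(\eta s)^M\to\infty.$$
On the other hand, HVI is subadditive and $q\le(2s/\varphi(s))^k$, so (5) gives $\alpha_\kappa\to0$.

For $k=2$, every cross-covariance in these examples is zero. A jointly Gaussian model with the correct first and second moments would report that the objectives are independent.

## 6 Discussion

Independent GPs account for arbitrary dependence between objectives, up to a constant that is uniform in the batch size, exactly when the reciprocals of their inflation factors sum to less than one. The threshold is already forced by one candidate, and no batch size or kernel makes it worse.

The comparison is one-sided. If $f^{(2)}=-f^{(1)}$ and $\mathbf r=\mathbf 0$, then $\alpha_\pi=0$ while $\alpha_\kappa$ may be positive. Inflation thus certifies that little improvement is available, but it does not guarantee that the selected batch is good under the true dependence. The constant $e^M$ is not claimed to be optimal, and we determine the order of the constant near the threshold only for $k=1$. We have not evaluated inflation empirically as an exploration strategy.

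## 7 Statement of Broader Impact

These bounds can support a decision to stop an expensive experiment. They take each per-objective posterior as correct, so they offer no protection against a poor model of an individual objective.

---

# Appendix

## A Concavity in the Covariance

Let $\nu$ be a probability vector on $\{0,\dots,n\}$ with positive entries. For a positive semidefinite matrix $K$ and $\xi\sim\mathcal N(0,K)$, Fernique's functional in dual form is
$$W(K)=\inf_{v\in\mathbb R^{n+1}}\Big\{\mathbb E\max_{0\le i\le n}(\xi_i+v_i)-\langle\nu,v\rangle\Big\}. \tag{6}$$

**Proposition 1** (compare [10]). *$W$ is concave on the positive semidefinite cone.*

We approximate a Gaussian vector by a projection of a uniform point in a simplex. An expected maximum then becomes the volume of a polytope with few facets relative to its dimension. The Hodge–Riemann relations restrict the derivatives of that volume.

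### A.1 The Hodge–Riemann Relations

Consider a simple polytope in $\mathbb R^d$, $d\ge4$, with $N_f$ facets, given by linear inequalities with right-hand sides $h^*\in\mathbb R^{N_f}$. For right-hand sides $h$ near $h^*$, its volume is a homogeneous polynomial $\mathsf V(h)$ of degree $d$. Let $\mathcal A=\bigoplus_j\mathcal A_j$ be the graded algebra of constant-coefficient differential operators in $h$, modulo those that annihilate $\mathsf V$. Put $\omega=\sum_ih_i^*\partial_{h_i}$.

We use the following results of McMullen [11], in the formulation of Timorin [12]. First, $\dim\mathcal A_1=N_f-d$. Second, for $j\le d/2$, the primitive space $\mathcal Q_j=\{a\in\mathcal A_j:\omega^{d-2j+1}a=0\}$ satisfies
$$\mathcal A_j=\mathcal Q_j\oplus\omega\mathcal A_{j-1},\qquad(-1)^j\,\omega^{d-2j}a^2\,\mathsf V>0\quad\text{for }0\ne a\in\mathcal Q_j .$$

For a homogeneous polynomial $U$ of degree $e$, Euler's identity gives
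$$(\omega^lU)(h^*)=e(e-1)\cdots(e-l+1)\,U(h^*). \tag{7}$$
Hence the form $\langle a,a'\rangle=(aa'\mathsf V)(h^*)$ on $\mathcal A_2$ is a positive multiple of $\omega^{d-4}aa'\mathsf V$. The decomposition $\mathcal A_2=\mathcal Q_2\oplus\omega\mathcal Q_1\oplus\mathbb R\omega^2$ is orthogonal for this form, with signs $+,-,+$. Therefore
$$\text{every negative definite subspace of }\mathcal A_2\text{ has dimension at most }N_f-d-1. \tag{8}$$

### A.2 Derivatives of a Gaussian Maximum

For $n\ge1$ and $y\in\mathbb R^n$, let $\psi(y)=\max(0,y_1,\dots,y_n)$. For $\zeta\sim\mathcal N(0,\Xi)$, let $\Psi(v,\Xi)=\mathbb E\psi(\zeta+v)$. Write $\partial_i=\partial/\partial v_i$.

**Lemma 1.** *Let $\Xi\succ0$ and $v\in\mathbb R^n$. Let $\mathcal L=\frac12\sum_{i,l}D_{il}\partial_i\partial_l$ for a symmetric matrix $D$, and put $(P_1,\dots,P_{n+1})=(\partial_1,\dots,\partial_n,\mathcal L)$. Then the matrix $Q=(P_iP_l\Psi(v,\Xi))_{i,l\le n+1}$ is not positive definite.*

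*Proof.* **Step 1: approximation.** For $j\ge8$, let $\Delta_j$ be a simplex of volume one and dimension $N=(n+1)j-1$. Divide the barycentric coordinates of a uniform point of $\Delta_j$ into $n+1$ blocks of size $j$. The block sums $s_0,\dots,s_n$ have the Dirichlet$(j,\dots,j)$ law.

Put $y_i=\sqrt j\,((n+1)s_i-1)$. On the hyperplane $\sum_iy_i=0$, the density of $y$ is proportional to $\prod_i\theta_j(y_i)$. Here $\theta_j$ is the density of $(\Gamma_j-j)/\sqrt j$, with $\Gamma_j\sim\mathrm{Gamma}(j,1)$.

The moment generating function of $\theta_j$ is $e^{-w\sqrt j}(1-w/\sqrt j)^{-j}$. On the lines $w=\pm1+\mathrm i\tau$, it converges to $e^{w^2/2}$. Its modulus there is at most
$$C(1+\tau^2/(4j))^{-j/2}\le C(1+\tau^2/32)^{-4},$$
with $C$ independent of $j$. Fourier inversion along these two lines shows that $\theta_j$ is $C^4$. It also shows that the derivatives of orders $0,\dots,4$ converge pointwise to those of $\varphi$ and are bounded by $C'e^{-|y|}$.

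Apply a fixed linear isomorphism that sends the standard Gaussian on the hyperplane to $\mathcal N(0,\Xi)$. We obtain affine maps $Z^j:\mathbb R^N\to\mathbb R^n$. Define
$$\Psi_j(v')=\int_{\Delta_j}\psi(Z^j(x)+v')\,dx .$$
The function $\psi$ has linear growth. Moving derivatives onto the density and using dominated convergence, we find that the derivatives of $\Psi_j$ up to order four converge locally uniformly to those of $\Psi(\cdot,\Xi)$. Moreover, $Z^j(\Delta_j)$ eventually contains any given ball.

**Step 2: the polytope.** Consider
$$\big\{(x,t):\ x\in\Delta_j,\ \ 0\le t\le T,\ \ t\ge Z^j_i(x)+v'_i\ \text{ for }1\le i\le n\big\},$$
where $T>\max_{\Delta_j}\psi(Z^j+v')$. It has dimension $d=N+1$, is defined by $d+n+2$ inequalities, and has volume $T-\Psi_j(v')$.

For almost every $v'$, at most $d$ inequalities are active at any point of the polytope. This is clear on the top face $t=T$. Elsewhere, suppose that $x$ lies in the relative interior of an $e$-dimensional face of $\Delta_j$, and that $l$ of the $n+1$ lower bounds on $t$ are active. The ties impose $l-1$ affine equations on $x$, whose right-hand sides are linearly independent linear functions of $v'$. If $l-1>e$, these equations have a solution in the face only for a null set of $v'$. Otherwise the number of active inequalities is $N-e+l\le d$.

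Choose $v'=v^j\to v$ outside these null sets. For large $j$, each inequality is active somewhere, by the last observation in Step 1. The polytope is then simple and has $d+n+2$ facets. By (8), negative definite subspaces of $\mathcal A_2$ have dimension at most $n+1$.

**Step 3: the contradiction.** Up to signs and additive constants, $v'_1,\dots,v'_n$ and $T$ are among the right-hand sides $h$. So the following operators define elements of $\mathcal A_2$:
$$a_i=\omega\partial_i/d\quad(i\le n),\qquad a_{n+1}=\mathcal L,\qquad a_*=\omega\partial_T .$$
By (7) and Step 1, the Gram matrix of $a_1,\dots,a_{n+1}$ converges to $-Q$ as $j\to\infty$. Suppose that $Q\succ0$. For large $j$, these elements then span a negative definite subspace $E$ of dimension $n+1$.

With the simplex held fixed, $\partial_T\mathsf V=1$ identically in $(v',T)$. By (7),
$$a_*\perp E,\qquad\langle a_*,a_*\rangle=0,\qquad\langle a_*,\omega^2\rangle>0 .$$
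Let $a$ be the projection of $\omega^2$ onto $E^\perp$ along $E$. Then $a-\lambda a_*\in E^\perp$, and
$$\langle a-\lambda a_*,a-\lambda a_*\rangle=\langle a,a\rangle-2\lambda\langle a_*,\omega^2\rangle<0$$
for large $\lambda$. Adjoining this vector to $E$ gives a negative definite subspace of dimension $n+2$, contradicting Step 2. ∎

### A.3 Proof of Proposition 1

If $n=0$, then $W=0$. Otherwise, normalize $v_0=0$ in (6) and subtract the centered variable $\xi_0$ inside the maximum. This gives
$$W(K)=\inf_{v\in\mathbb R^n}\Big\{\Psi(v,\Xi)-\sum_{i=1}^n\nu_iv_i\Big\},$$
where $\Xi=\operatorname{Cov}\big((\xi_i-\xi_0)_{i\ge1}\big)$ is linear in $K$. Since $\psi$ is Lipschitz, $\Psi$ is continuous in $\Xi$ uniformly in $v$. It therefore suffices to prove concavity on $\Xi\succ0$.

By Jensen's inequality, the expression in braces is at least
$$\psi(v)-\sum_{i\ge1}\nu_iv_i\ge\Big(\min_{0\le i\le n}\nu_i\Big)\|v\|_\infty.$$
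So the infimum is attained.

The Hessian $\nabla_v^2\Psi$ is positive definite. Indeed, for $u\ne0$, the distribution $\partial_u^2\psi$ is a nonnegative measure, and it is nonzero because $\psi(u)+\psi(-u)>0=2\psi(0)$. Its convolution with a positive Gaussian density is positive. Hence the minimizer is unique, and it is smooth in $\Xi$ by the implicit function theorem.

Along a line $\Xi+tD$, the heat equation gives $\partial_t\Psi=\mathcal L\Psi$. The Hessian of the expression in braces with respect to $(v,t)$ is therefore the matrix $Q$ of Lemma 1. The second derivative of the minimum in $t$ is the Schur complement of $\nabla_v^2\Psi$ in $Q$, evaluated at the minimizer. If it were positive, $Q$ would be positive definite, which Lemma 1 excludes. ∎

## B Proof of the Convex-Order Inequality

We prove Theorem 3. Write $X=(\sqrt{a_m}\,\epsilon_m)_m$, and let $G\sim\mathcal N(0,I_{qM})$.

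Every real-valued convex function is an increasing limit of finite maxima of affine functions. By monotone convergence, it suffices to treat
$$F(x)=\max_i\big(\langle u_i,x\rangle+\beta_i\big).$$
Let $J$ be the first maximizing index at $X$, and let $\nu$ be its law. Discard the indices with $\nu_i=0$. This leaves $\mathbb EF(X)$ unchanged and cannot increase $\mathbb EF(G)$.

The vertices of $\{a\in[0,1]^M:\sum_ma_m\le k\}$ are the indicator vectors of sets of size at most $k$. So there are probability weights $w_S$ on these sets with $\sum_{S\ni m}w_S=a_m$ for every $m$.

Split $u_i=(u_{i1},\dots,u_{iM})$ into blocks, and let $K_m$ be the Gram matrix of $(u_{im})_i$. For $|S|\le k$, define
$$\xi_i^S=\sum_{m\in S}a_m^{-1/2}\langle u_{im},\epsilon_m\rangle .$$
By $k$-wise independence, $\xi^S$ is a centered Gaussian vector with covariance $K_S=\sum_{m\in S}K_m/a_m$. The choice of weights gives
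$$\sum_Sw_S\,\xi_i^S=\langle u_i,X\rangle,\qquad\sum_Sw_SK_S=\sum_mK_m=:K,$$
and $K$ is the covariance of $(\langle u_i,G\rangle)_i$.

For every $v$, we have $\mathbb E\xi^S_J+\langle\nu,v\rangle\le\mathbb E\max_i(\xi_i^S+v_i)$. Thus $\mathbb E\xi_J^S\le W(K_S)$. By Proposition 1,
$$\mathbb EF(X)=\sum_Sw_S\,\mathbb E\xi_J^S+\langle\nu,\beta\rangle\le\sum_Sw_SW(K_S)+\langle\nu,\beta\rangle\le W(K)+\langle\nu,\beta\rangle .$$
Taking $v=\beta$ in (6) bounds the last expression by $\mathbb EF(G)$. ∎

## C Construction of the Coupling

We use three known results. Below, $G$ is a standard Gaussian vector.

* **Hua–Song–Tudose [8, Proposition 3.3].** Suppose that $X$ is centered, takes finitely many values, and satisfies $X\preceq_{\rm cx}(1-\eta)G$ for some $\eta\in(0,1)$. Then $X$ and $G$ can be coupled so that, conditionally on $X$, the vector $G$ has mean $X$ and a log-concave density with respect to standard Gaussian measure.
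* **Hargé [19].** If $H$ has a log-concave density with respect to standard Gaussian measure, then $H-\mathbb EH\preceq_{\rm cx}G$.
* **Lovász–Vempala [20, Theorem 5.14].** A log-concave density on $\mathbb R^M$ with mean zero and identity covariance is at least $2^{-8M}$ on the centered ball of radius $1/9$.

### C.1 An Orthant Bound

**Lemma 2.** *Let $Y$ be a log-concave random vector in $\mathbb R^M$ with $Y\preceq_{\rm cx}\mathcal N(0,I_M)$. Let $Z$ be an independent standard Gaussian vector, and put $Y'=\sqrt{1-\delta}\,Y+\sqrt\delta\,Z$ with $\delta\in(0,\frac12]$. Then*
$$\mathbb P(Y'\ge\mathbf 0)\ge A_M^{-1}\delta^{(M-1)/2}.$$
*If $\delta=\frac12$, then $\mathbb P(Y'\ge\mathbf 0)\ge e^{-M}$.*

*Proof.* The vector $Y'$ is centered and log-concave. Its covariance $\Lambda$ has eigenvalues in $[\delta,1]$. Apply the Lovász–Vempala bound to $\Lambda^{-1/2}Y'$. It follows that $\mathbb P(Y'\ge\mathbf 0)$ is at least a constant depending on $M$ times the fraction of the unit ball that lies in the cone $\Lambda^{-1/2}\mathbb R_+^M$.

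By rotation invariance, this fraction equals $\mathbb P(\mathcal N(0,\Lambda)\ge\mathbf 0)$. If $\lambda$ is the least eigenvalue of $\Lambda$, that probability is at least
$$\frac{1}{\sqrt{(2\pi)^M\det\Lambda}}\int_{\mathbb R^M_+}e^{-|y|^2/(2\lambda)}\,dy=2^{-M}\sqrt{\frac{\lambda^M}{\det\Lambda}}\ge2^{-M}\delta^{(M-1)/2}.$$

For $\delta=\frac12$, use Jensen's inequality and then the convexity of $-\log\Phi$:
$$\mathbb P(Y'\ge\mathbf 0)=\mathbb E\prod_m\Phi(Y_m)\ge\exp\Big(\sum_m\mathbb E\log\Phi(Y_m)\Big)\ge\exp\big(M\,\mathbb E\log\Phi(Z_1)\big)=e^{-M}.$$
The last equality holds because $\Phi(Z_1)$ is uniform on $[0,1]$. ∎

### C.2 Proof of Theorem 2

**Base samples.** Write $f^{(m)}=\mu_m+L_m\epsilon_m$, where $L_mL_m^\top=\Sigma_m$ and the $\epsilon_m$ are $k$-wise independent standard Gaussian vectors in $\mathbb R^q$. To obtain them, whiten $f^{(m)}$ on the range of $\Sigma_m$, and append fresh independent coordinates if $\Sigma_m$ is singular.

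Put $a_m=1/((1-\delta)\kappa_m)$ and $X=(\sqrt{a_m}\,\epsilon_m)_m$. Since $\rho\le1-\delta$, Theorem 3 gives $X\preceq_{\rm cx}G$.

For candidate $i$, let $e_{im}\in\mathbb R^{qM}$ be the unit vector supported in block $m$ and pointing along row $i$ of $L_m$. If that row is zero, use any unit vector in the block. The vectors $e_{i1},\dots,e_{iM}$ are orthonormal. Define the closed set
$$O_i=\big\{(x,h):\ \langle e_{im},\,h-\sqrt{1-\delta}\,x\rangle\ge0\text{ for all }m\big\}.$$

**Finite approximation.** Let $\mathcal F_j$ be increasing finite $\sigma$-fields that generate $\sigma(X)$. For $j\ge2$, set $X_j=(1-1/j)\,\mathbb E[X\mid\mathcal F_j]$. Then $X_j\to X$ almost surely, and $X_j\preceq_{\rm cx}(1-1/j)G$ by Jensen's inequality.

Couple $X_j$ to a standard Gaussian $G_j$ by the Hua–Song–Tudose result. With an independent standard Gaussian $Z$, put $H_j=\sqrt{1-\delta}\,G_j+\sqrt\delta\,Z$. Then $H_j$ is standard Gaussian, and
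$$H_j-\sqrt{1-\delta}\,X_j=\sqrt{1-\delta}\,(G_j-X_j)+\sqrt\delta\,Z .$$
Conditionally on $X_j$, the vector $(\langle e_{im},G_j-X_j\rangle)_m$ is log-concave. By Hargé's inequality, it is dominated in convex order by $\mathcal N(0,I_M)$. Lemma 2 gives
$$\mathbb P\big((X_j,H_j)\in O_i\mid X_j\big)\ge c\quad\text{for every }i.$$

**Passage to the limit.** The laws of $(X_j,H_j)$ are tight. A subsequential limit couples $X$ to a standard Gaussian $H$. For bounded continuous $\chi\ge0$, the function $\chi(x)\mathbf 1_{O_i}(x,h)$ is upper semicontinuous. Hence, along the subsequence,
$$\mathbb E\big[\chi(X)\mathbf 1_{O_i}(X,H)\big]\ge\limsup_j\mathbb E\big[\chi(X_j)\mathbf 1_{O_i}(X_j,H_j)\big]\ge c\,\mathbb E\chi(X).$$
It follows that $\mathbb P((X,H)\in O_i\mid X)\ge c$ almost surely.

Let $H^{(m)}$ and $X^{(m)}$ denote the $m$th blocks, and set $\tilde f^{(m)}=\mu_m+\sqrt{\kappa_m}\,L_mH^{(m)}$. This is the inflated model, and
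$$\tilde f^{(m)}-f^{(m)}=\sqrt{\kappa_m}\,L_m\big(H^{(m)}-\sqrt{1-\delta}\,X^{(m)}\big).$$
Thus $(X,H)\in O_i$ implies $\tilde{\mathbf f}(x_i)\ge\mathbf f(x_i)$. Since $\mathbf f$ is a function of $X$, (2) follows. ∎

## D Decomposition Results

### D.1 Proof of Theorem 4

Fix $\mathbf z$, and let $S_m=\{i:f^{(m)}(x_i)\ge z_m\}$. The batch attains $\mathbf z$ exactly when $\bigcap_mS_m\neq\emptyset$. In that case, for any partition, $S_m$ meets $T_m$ for some $m$. A union bound gives $p_\pi(\mathbf z)\le B(\mathbf z)$.

For the converse, note that any coupling of the random sets $S_m$ lifts to an element of $\Pi_1$: draw each $f^{(m)}$ from its conditional law given $S_m$. Hence $p^*=\max_{\pi\in\Pi_1}p_\pi(\mathbf z)$ is the value of a finite linear program. The program places as much mass as possible on tuples $(s_1,\dots,s_M)$ of sets with a common element, subject to the $m$th marginal being at most the law of $S_m$. Any feasible solution extends to a coupling, because the unused marginals have equal total mass.

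By duality, there are functions $h_m\ge0$ on subsets of $\{1,\dots,q\}$ such that
$$\sum_m\mathbb Eh_m(S_m)=p^*,\qquad\sum_mh_m(s_m)\ge1\ \text{ whenever }\bigcap_ms_m\ne\emptyset .$$
Put $y_{im}=\min_{s\ni i}h_m(s)$. Then $\sum_my_{im}\ge1$ for every $i$.

Choose random thresholds $U_1,\dots,U_M$, independent of the $S_m$, each uniform on $[0,2/M]$ and with $\sum_mU_m=1$. To construct them, let $U$ be uniform on $[0,1]$ and take pairs $(U,1-U)$. If $M$ is odd, also take one triple
$$\big(U,\ (U+\tfrac12)\bmod1,\ 1-(2U\bmod1)\big),$$
whose sum is $3/2$. Then multiply all entries by $2/M$.

For every $i$, some $m$ satisfies $y_{im}\ge U_m$. Assign $i$ to $T_m$ for the first such $m$. If $S_m$ meets $T_m$, then $h_m(S_m)\ge U_m$. Averaging over the thresholds gives
$$B(\mathbf z)\le\sum_m\mathbb P\big(U_m\le h_m(S_m)\big)\le\frac M2\,p^* .$$
Finally, $p_{\rm ind}(\mathbf z)\le p^*\le e^Mp_\kappa(\mathbf z)$ by (3). Integrating over $\mathcal U$ proves the remaining claims. ∎

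### D.2 Proof of Corollary 1

Let $\mathsf L$ and $\mathsf R$ denote the left and right sides. For any partition,
$$\max_{x\in T}\min_m[f^{(m)}(x)]_+\le\sum_m\max_{x\in T_m}[f^{(m)}(x)]_+ .$$
Hence $\mathsf L\le M\mathsf R$.

Conversely, take any $t>(2M)^{3/2}e^M\mathsf L$, and let $\mathbf z=(t,\dots,t)$. The processes are centered, so the inflated model has the law of $\sqrt{2M}\,\mathbf f$. Markov's inequality gives $p_\kappa(\mathbf z)\le\sqrt{2M}\,\mathsf L/t$. By Theorem 4, $B(\mathbf z)\le1/4$. So there is a partition for which
$$F_m=\max_{x\in T_m}[f^{(m)}(x)]_+$$
satisfies $\mathbb P(F_m\ge t)\le1/4$ for every $m$.

In particular, $F_m$ has a median at most $t$. Also, every $f^{(m)}(x)$ with $x\in T_m$ has standard deviation at most $t/\Phi^{-1}(3/4)\le3t/2$. Gaussian concentration about the median now gives
$$\mathbb EF_m\le t+\frac{3t}{2\sqrt{2\pi}}\le2t .$$
Letting $t$ decrease to its lower bound yields $\mathsf R\le2(2M)^{3/2}e^M\,\mathsf L$. ∎
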